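# THE PRICE OF SAFE FEATURE BAGGING: RISK LIMITS FOR DATA-DRIVEN MTRY IN GAUSSIAN MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feature bagging can lower the risk of an adaptive search under weak signals and raise it under strong ones. We study how much of the gain survives when `mtry` is chosen from the data and the risk must stay within a factor $1+\epsilon$ of full search at every signal. We assume a fixed design, Gaussian noise of known variance, and $B\ge2$ fits without row resampling. For one search over $p$ orthogonal features, full search has pure-noise risk $(2+o(1))\log p$. For fixed $\epsilon>0$, the smallest pure-noise risk of any selector meeting the constraint is
$$B^{-1}+\exp\Big\{-\big(\log(2+2\epsilon)+o(1)\big)\sqrt{\log p/\log\log p}\Big\}.$$
At $\epsilon=0$ it is of order $\log p$, so only a constant-factor gain is possible. Restricting the search at near-ties achieves such a gain. This rule strictly improves on full search at every signal, also for correlated grouped candidates with a positive-definite Gram matrix. Under a nondegeneracy condition, a data-driven root budget likewise improves a recursive regression tree at every signal.

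## 1 INTRODUCTION

A random forest lets each split inspect only `mtry` of the $p$ features and averages the resulting trees (Breiman, 2001). *Feature bagging* is this device without row resampling. Anonymous (2026) compares it with full search under an isotropic Gaussian prior and under fixed weak signals. For one search over orthogonal features, their Corollary 2.3 shows that a feature fraction $\gamma$ asymptotically multiplies the pure-noise risk by $B^{-1}+(1-B^{-1})\gamma/(2-\gamma)$, which can be arbitrarily small. They also tune the budget from data and leave risk guarantees for adaptive selectors open. We ask how much of the gain any selector can keep if it must be safe at every signal.

Safety requires adaptation. A fixed budget below $p$ sometimes hides a strong feature, so in the orthogonal model its risk ratio to full search is unbounded. A selector can restore full search when it sees a large score. It must, however, decide what to do with scores near the noise maximum, where a real feature and a spurious one look alike.

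The answer depends sharply on the tolerance. If any fixed percentage of extra risk is allowed, the pure-noise risk in this model can be made bounded. If none is allowed, a constant fraction of the logarithmic cost of search remains.

**Contributions.** First, for one orthogonal Gaussian search, we prove a lower bound for every selector and match it at each fixed positive tolerance, including the constant in the exponent. At zero or polynomially small tolerance, the bound limits the gain to a constant factor.

Second, we show that a constant-factor gain is available at zero tolerance. The rule also strictly dominates full search for grouped, correlated candidates with a positive-definite Gram matrix. Its constants depend only on the smallest eigenvalue.

Third, we extend strict dominance to recursive regression trees (CART) on fixed designs satisfying a nondegeneracy condition. Only the root budget is adapted, and the gain depends on the design.

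### 1.1 Related work

Mentch & Zhou (2020) interpret feature randomization as regularization at low signal-to-noise ratio (SNR). Under orthogonality, Chen et al. (2026) give conditions on the signal under which some deterministic budget improves forward selection. Our closest starting point is Anonymous (2026), whose grouped-search model, rank formula, and eigenvalue bound on diversity we use. Their Proposition B.1 gives an asymptotic improvement for weak signals. Theorem 2.3 below uses the same design assumptions, but holds in finite samples and for all signals.

Dominance by shrinkage is known for preliminary-test estimators (Sclove et al., 1972) and for combinations of nested models separated by several dimensions (Hansen, 2014; Chen et al., 2023). Our one-search candidates are one-dimensional and nonnested, and their weights must come from a feature budget. Cui & Yang (2026) compare oracle risks of selection and averaging. The view of averaging as smoothing a hard decision is due to Bühlmann & Yu (2002). Tibshirani (2015) and Mikkelsen & Hansen (2018) connect such discontinuities to degrees of freedom.

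Doing well at one point under a risk constraint elsewhere is a classical problem (Bickel, 1983; Brown & Low, 1996). Our constraint is the signal-dependent risk curve of full search, whose shape determines the rate. The lower bound combines a testing argument of this kind with the differential-inequality method of Hodges & Lehmann (1951).

**Notation and roadmap.** Write $[p]=\{1,\dots,p\}$, with $p\ge2$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. Define $q$ by $2p\bar\Phi(q)=1$, so $q^2\sim2\log p$. Section 2 treats one search and Section 3 treats recursive trees. All proofs are in the appendix.

## 2 RISK LIMITS FOR ONE ADAPTIVE SEARCH

We first define safe selectors. We then determine their best pure-noise risk under orthogonality and construct an exactly safe selector for correlated candidates.

### 2.1 Grouped search and safe selectors

We observe $Z=f+W$ in a Euclidean space, where $f$ is fixed and $W\sim N(0,I)$. Thus the known noise level is scaled to one. The risk of a fit $g$ is $\mathcal R(g;f)=\mathbb E\|g-f\|^2$, averaged over the noise and all randomization.

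Each of $p$ groups contains finitely many unit vectors, called atoms. Atom $\phi$ has score $|\langle Z,\phi\rangle|$ and fit $\langle Z,\phi\rangle\phi$. Rank the groups by their best scores, and let $h_{(r)}$ be the best fit in the group of rank $r$. Full search returns $h_F=h_{(1)}$. A search of a uniform size-$m$ subset of groups returns $h_{(r)}$ with probability
$$\pi_r(m)=\binom{p-r}{m-1}\Big/\binom pm .\tag{1}$$

A *selector* $\widehat m\in[p]$ is a measurable function of $Z$ and independent auxiliary randomness. The ensemble $\bar h_B(\widehat m)$ averages $B$ searches with fresh independent subsets of size $\widehat m$. Put $\ell_r=\|h_{(r)}-f\|^2$, and let $V$ be the total variance of one restricted fit given $(Z,\widehat m)$. The ambiguity identity (Krogh & Vedelsby, 1994) gives
$$\Delta(f):=\mathcal R(\bar h_B(\widehat m);f)-\mathcal R(h_F;f)=\mathbb E\Big[\sum_r\pi_r(\widehat m)(\ell_r-\ell_1)-(1-B^{-1})V\Big].\tag{2}$$
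The selector is *$\epsilon$-safe* if $\Delta(f)\le\epsilon\,\mathcal R(h_F;f)$ for every $f$.

### 2.2 The pure-noise frontier

In the *orthogonal model*, the space is $\mathbb R^p$ and group $j$ contains only the coordinate vector $e_j$. This is one-step Gaussian regression with $X^\top X=nI$ and $Z=X^\top y/(\sigma\sqrt n)$, with risk in units of $\sigma^2/n$. The residual vector is independent of $Z$, and its law does not depend on the coefficients. Selectors based on cross-validation or out-of-bag scores are therefore included.

Here $\mathcal R(h_F;0)=\mathbb E\max_jW_j^2\sim q^2$. At $f=te_1$, the risk of full search tends to one as $t\to\infty$, while a fixed budget $m$ has risk at least $(1-m/p)^Bt^2$. Hence no fixed $m<p$ is $\epsilon$-safe for any $\epsilon$. Define
$$\rho_p(\epsilon)=\inf\{\mathcal R(\bar h_B(\widehat m);0):\widehat m\text{ is }\epsilon\text{-safe}\}.$$

**Theorem 2.1 (Price of safety)** Consider the orthogonal model with any integer sequence $B=B_p\ge2$, and let $p\to\infty$.

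(i) For every fixed $\epsilon>0$,
$$\rho_p(\epsilon)=\frac1B+\exp\bigg\{-\big(\log(2+2\epsilon)+o(1)\big)\sqrt{\frac{\log p}{\log\log p}}\bigg\}.\tag{3}$$

(ii) There is an absolute $c>0$, and for each $a>0$ there is $c_a>0$, such that for large $p$ and all $0\le\epsilon\le p^{-a}$,
$$c_a\le\frac{\rho_p(\epsilon)}{\mathcal R(h_F;0)}\le1-c.\tag{4}$$

Two budgets suffice to attain Equation (3). The selector uses $m=1$ when the largest score is below a threshold slightly above $q$, and $m=p$ otherwise.

The factor $2+2\epsilon$ has a simple source. When full search misses a signal of size about $q$, it pays $q^2$ for the omission and another $q^2$ for the noise it fits. The $m=1$ ensemble essentially pays only for the omission, so it may miss $2(1+\epsilon)$ times as often. Misses affect the risk ratio until the signal exceeds $q$ by about $\sqrt{2\log\log p}$. These two facts determine the threshold.

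The lower bounds use only the fact that feature bagging never enlarges a least-squares coefficient or changes its sign.

**Proposition 2.2 (Lower bound for coordinatewise shrinkage)** In the orthogonal model, let $\widehat f_j=w_jZ_j$, where $w\in[0,1]^p$ depends on $Z$ and independent randomness. Let $\epsilon=\epsilon_p\ge0$ be bounded. Suppose $\mathcal R(\widehat f;te_j)\le(1+\epsilon)\mathcal R(h_F;te_j)$ for all $t>0$ and $j\in[p]$.

(i) If $\epsilon=p^{-o(1)}$, then
$$\frac{\mathcal R(\widehat f;0)}{\mathcal R(h_F;0)}\ge\exp\bigg\{-\big(\log(2+2\epsilon)+o(1)\big)\sqrt{\frac{\log p}{\log(\epsilon^{-1/2}\log p)}}\bigg\}.$$

(ii) If $\epsilon\le p^{-a}$ for a fixed $a>0$, this ratio is at least $c_a>0$ for large $p$.

Thus nonuniform subsets, dependent subsets, and convex stacking of the one-feature fits cannot improve the exponent in Equation (3) or remove the barrier in Equation (4).

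### 2.3 Exact safety with correlated candidates

The upper bound at $\epsilon=0$ needs a different rule, and that rule does not need orthogonality. Let $b_1\ge b_2$ be the two largest scores among all atoms. For $0<\tau\le1/2$, set
$$\widehat m_\tau=\begin{cases}p-\max\{1,\lfloor\tau p\rfloor\},&\text{if the two atoms lie in different groups and }b_1-b_2\le\dfrac{\tau}{1+b_2},\\[1ex] p,&\text{otherwise.}\end{cases}\tag{5}$$
Let $\mathrm{df}(f)=\mathbb E\langle h_F,W\rangle$ be the degrees of freedom of full search.

**Theorem 2.3 (Dominance at every signal)** Suppose the Gram matrix of all atoms has smallest eigenvalue at least $\lambda>0$. There are $\tau,c>0$, depending only on $\lambda$, such that $\widehat m_\tau$ satisfies $\Delta(f)<0$ for every $f$ and every $B\ge2$. If each group contains one atom, then
$$\Delta(f)\le-c\,\{\mathrm{df}(f)-1\}\qquad\text{for every }f.\tag{6}$$

A prespecified atom uses one degree of freedom, so $\mathrm{df}(f)-1$ is the part spent on search. The selector recovers a fixed fraction of it, whatever the signal and dimension. The grouped statement covers stumps whose centered split indicators are linearly independent.

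The mechanism is cancellation across a tie. Moving weight to the runner-up has opposite first-order effects on the two sides of the tie, while averaging helps on both. The cost is quadratic in the window width and the benefit is linear. The main work is to make this comparison uniform in the signal, including signals for which ties are exponentially rare.

Averaging is essential. At $B=1$, Proposition 2.1 of Anonymous (2026) shows that $\Delta$ has nonnegative mean under an isotropic Gaussian prior with SNR above one, for every selector. See Kempthorne (1984) for a related admissibility result.

## 3 FROM ONE SEARCH TO RECURSIVE TREES

Changing a root split changes all later searches, but the cancellation still applies to the completed fits.

Fix a design with $n$ rows and let $Z\in\mathbb R^n$ be the response. The atom of a split is its indicator, centered and normalized within the node. Admissible splits may depend on the node's rows and depth, which allows depth and leaf-size limits. A node with an admissible split uses the highest-scoring one, with a fixed tie order, and leaves predict their means. Let $H_F$ be the full-search tree. Let $H_\phi$ force the root split $\phi$ and use full search afterward.

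Call $y\in\mathbb R^n$ an *effective root tie* if:

- exactly two root candidates attain the largest score at $y$, and they belong to different features;
- their atoms are distinct when signed so that $\langle y,\phi\rangle=\langle y,\psi\rangle>0$;
- the partitions of $H_\phi$ and $H_\psi$ are constant near $y$, and $H_\phi(y)\ne H_\psi(y)$.

The *normal* of the tie is $\phi-\psi$.

**Theorem 3.1 (Dominance over a recursive tree)** Suppose there are two effective root ties with nonparallel normals. Then there is a set $A\subset\mathbb R^n$, depending only on the design and split rules, with the following property. Use root budget $p-1$ when $Z\in A$, and full search in every other decision. For every $B\ge2$, the average $\bar H_B$ of $B$ conditionally independent trees satisfies
$$\mathcal R(\bar H_B;f)<\mathcal R(H_F;f)\qquad\text{for every }f\in\mathbb R^n.$$

Some nondegeneracy is necessary, since all interpolating trees return $Z$. The condition holds, for example, on the full factorial design $\{-1,1\}^p$ at every depth $2\le d<p$ (Appendix D.2).

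The recursive guarantee of Anonymous (2026, Theorem 3.1) uses a prior, an SNR bound, and a sign condition on fitted energy. Adapting the root budget removes all three. The result is an existence statement, and the gain it certifies can be very small.

## 4 DISCUSSION

Choosing `mtry` from the data can turn a weak-signal improvement into one that holds at every signal. In the orthogonal model, this guarantee caps the pure-noise gain at a constant factor. Any fixed positive tolerance removes the cap and yields the frontier in Equation (3).

We have not determined the best constant at zero tolerance or shown that Proposition 2.2(i) is sharp when $\epsilon\to0$. The exponent in Equation (3) grows slowly, and the constants in Theorem 2.3 are not optimized. Unknown noise level, bootstrap rows, random-design risk, and a single adaptive budget used at every node remain open.

## APPENDIX CONTENTS

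**Guide to the proofs.** Appendix A lists the standard facts used below.

1. Proposition 2.2 is proved in Appendix B.1 by reducing to one coordinate and integrating a differential inequality for its bias.
2. Theorem 2.1 is proved in Appendix B.2, where the two-budget selector is checked against all signals.
3. Theorem 2.3 is proved in Appendix C by pairing the two sides of each tie and locating the tie mass.
4. Theorem 3.1 is proved in Appendix D with a rapidly narrowing window.

## A GAUSSIAN FACTS

**Tails.** Integrating the Mills bounds $y\le\varphi(y)/\bar\Phi(y)\le y_++1$ gives
$$e^{yh-h^2/2}\le\frac{\bar\Phi(y-h)}{\bar\Phi(y)}\le e^{(y_++1)h},\qquad y\in\mathbb R,\ h\ge0.\tag{7}$$
A normal variable with variance at least $\lambda$ and any mean lies in $[-t,t]$ with probability at most $1-2\bar\Phi(t/\sqrt\lambda)$.

**Isoperimetry** (Borell, 1975). If $\Pr(Z\in S)\ge\bar\Phi(x)$, then the $h$-neighborhood of $S$ has probability at least $\bar\Phi(x-h)$. Consequently, a finite union of polyhedra $S$ has Gaussian surface area at least $\sqrt{2/\pi}\min\{\Pr(Z\in S),\Pr(Z\notin S)\}$.

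**Stein's identity with jumps** (Mikkelsen & Hansen, 2018, Theorem 2.4). If $g$ is linear on each cell of a finite polyhedral partition, then $\mathbb E\langle g(Z),W\rangle$ equals $\mathbb E\operatorname{div}g(Z)$ plus the Gaussian surface integral of the normal jump of $g$ across the facets.

## B PROOFS FOR THE PURE-NOISE FRONTIER

Throughout this section, $J=\arg\max_j|Z_j|$ and $M=\max_{j\ne1}|Z_j|$.

### B.1 The lower bound

*Proof of Proposition 2.2.* Enlarging $\epsilon$ weakens the hypothesis, so in part (ii) we may take $\epsilon=p^{-a}$ with $a\le1/10$. In both parts, $\epsilon\ge p^{-1/10}$ for large $p$. Fix $\zeta\in(0,1/6]$. Put $A=2$ in part (i) and $A=6$ in part (ii), and define
$$u=(1-\zeta)\sqrt{2\log(q^2/\sqrt\epsilon)},\qquad k=\log\frac{A(1+\epsilon)}{(1-3\zeta)^2}+\zeta,\qquad h=\frac ku .$$
Then $u\to\infty$, $h\to0$, and $u\le q/4$ eventually. In part (i), $u=o(q)$. We show that for large $p$,
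$$\mathcal R(\widehat f;0)>p\zeta^2q^2\,\bar\Phi(q+h).\tag{8}$$
By Equation (7), the right side is at least $\tfrac12\zeta^2q^2e^{-(q+2)h}$. This gives part (i) on letting $\zeta\downarrow0$. It gives part (ii) because $qh$ is then bounded. Suppose Equation (8) fails along a subsequence.

*Reduction to one coordinate.* Relabel so that $\mathbb E\widehat f_1^2\le\zeta^2q^2\bar\Phi(q+h)$ at $f=0$. Let $\mathbb E_t$ and $\Pr_t$ refer to $f=te_1$. The function $\delta(z)=\mathbb E_t(\widehat f_1\mid Z_1=z)$ does not depend on $t$ and lies between $0$ and $z$. Set $g(z)=z-\delta(z)$ and $b(t)=\mathbb E_tg(Z_1)$, so that $b'(t)=\mathbb E_t\{g(Z_1)(Z_1-t)\}$.

Full search loses $W_1^2$ if $J=1$ and $t^2+M^2$ otherwise. Hence
$$\mathcal R(h_F;te_1)\le1+U(t),\qquad U(t):=\mathbb E\{(t^2+M^2)\bar\Phi(t-M)\}.$$
Jensen's inequality gives $\mathbb E_t(\delta(Z_1)-t)^2\le\mathcal R(\widehat f;te_1)$. Expanding the left side yields
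$$\mathbb E_tg^2-2b'(t)\le\epsilon+(1+\epsilon)U(t).$$
Put $t_0=q+u$ and $\alpha=\sqrt\epsilon$. Multiply by $e^{-\alpha(t-t_0)}$ and integrate by parts over $[t_0,\infty)$. Since $|b(t)|\le t+1$, there is no boundary term at infinity. Since $g(z)\ge\min(z,0)$, we have $b(t_0)\ge-\varphi(q)$. Completing the square gives
$$\int_{t_0}^\infty e^{-\alpha(t-t_0)}\,\mathbb E_t(g-\alpha)^2\,dt\le2\sqrt\epsilon+2\varphi(q)+(1+\epsilon)\int_{t_0}^\infty U(t)\,dt.\tag{9}$$

*The right side.* Let $\Psi(u)=\int_u^\infty\bar\Phi(v)\,dv$. Equation (7) gives $\Psi(u+y)\le e^{-uy}\Psi(u)$ for $y\ge0$. Also $\Psi(u)\ge\bar\Phi(u+1)=e^{-(1+o(1))u^2/2}$, so our choice of $u$ ensures $\sqrt\epsilon=o(q^2\Psi(u))$.

A union bound gives $\Pr(M>q+y)\le e^{-qy}$. Thus $M$ is stochastically dominated by $q+\mathsf E/q$, with $\mathsf E$ standard exponential. For $0\le v\le q/3$, Equation (7) gives
$$U(q+v)\le\bar\Phi(v)\,\mathbb E\big[\{(q+v)^2+(q+\mathsf E/q)^2\}e^{(v+1)\mathsf E/q}\big]\le6q^2\bar\Phi(v).$$
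The constant $6$ improves to $2+o(1)$ when $v=o(q)$. For $v\ge q/3$, the bound $\bar\Phi(y)\le e^{q^2/18-qy/3}$ gives $U(q+v)\le C(q+v)^2e^{q^2/18-qv/3}$. The integral over this range is $O(qe^{-q^2/18})=o(p^{-1/10})$.

Split the integral at $v=u+1$ and $v=q/3$, and use $\varphi(q)=O(q/p)$. The right side of Equation (9) is then at most
$$\{A(1+\epsilon)+o(1)\}\,q^2\Psi(u).\tag{10}$$

*The left side.* Jensen's and Markov's inequalities give $\Pr_0(\delta(Z_1)>\zeta q)\le\bar\Phi(q+h)$. For $v\ge u$, the Neyman–Pearson lemma and Equation (7) imply
$$\Pr_{q+v}(\delta(Z_1)\le\zeta q)\ge\bar\Phi(v-h)\ge e^{k-h^2/2}\,\bar\Phi(v).$$
Also $\Pr_{q+v}(Z_1<(1-\zeta)q)\le e^{-\zeta^2q^2/2}\bar\Phi(v)$. When $\delta(Z_1)\le\zeta q$ and $Z_1\ge(1-\zeta)q$, we have $g-\alpha\ge(1-3\zeta)q$ for large $p$. Finally,
$$\int_u^\infty e^{-\alpha(v-u)}\bar\Phi(v)\,dv\ge e^{-\alpha/\sqrt u}(1-e^{-\sqrt u})\Psi(u)=(1-o(1))\Psi(u).$$
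The left side of Equation (9) is therefore at least
$$\{(1-3\zeta)^2e^k-o(1)\}\,q^2\Psi(u)=\{A(1+\epsilon)e^\zeta-o(1)\}\,q^2\Psi(u).$$
This contradicts Equation (10). □

### B.2 The matching selector

*Proof of Theorem 2.1.* Given an $\epsilon$-safe selector, let $\widehat f=\mathbb E\{\bar h_B(\widehat m)\mid Z,\widehat m\}$. By Jensen's inequality, $\widehat f$ satisfies the hypotheses of Proposition 2.2. Since $\pi_r$ is nonincreasing in $r$, we have $\sum_r\pi_r\|h_{(r)}\|^2\ge\|Z\|^2/p$. At $f=0$, therefore,
$$\mathbb E\|\bar h_B\|^2=\frac1B\mathbb E\sum_r\pi_r\|h_{(r)}\|^2+\Big(1-\frac1B\Big)\mathbb E\|\widehat f\|^2\ge\frac1B+\frac12\mathcal R(\widehat f;0).$$
Both lower bounds follow. The upper bound in part (ii) is Theorem 2.3 with $\lambda=1$, because $\mathrm{df}(0)=\mathcal R(h_F;0)\to\infty$.

For the upper bound in part (i), fix $k\in(\log2,\log(2+2\epsilon))$. Choose $\zeta>0$ so that $\kappa:=e^{(1+2\zeta)k}<2+2\epsilon$. Put
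$$s=\sqrt{2\log\log p},\qquad x=q+k/s,\qquad x_-=q-s^{-2}.$$
Take $\widehat m=1$ on $E=\{\|Z\|_\infty\le x\}$ and $\widehat m=p$ otherwise. Its pure-noise risk is at most
$$B^{-1}+p^{-1}+2p\int_x^\infty z^2\varphi(z)\,dz\le B^{-1}+p^{-1}+Cq^2e^{-kq/s}.$$
Since $q/s\sim\sqrt{\log p/\log\log p}$ and $k$ is arbitrary, it remains to prove $\epsilon$-safety for large $p$. All error terms below are uniform in $f$ and $B$.

*Preliminary bounds.* By symmetry take $f_1=t=\|f\|_\infty$, and put $\Lambda=\|f\|^2-t^2$. Full search loses $\|f\|^2-f_J^2+W_J^2$. By convexity, the $m=1$ ensemble has conditional expected loss at most $\|f\|^2+\|W\|^2/p$. Thus
$$\Delta(f)\le\mathbb E\big[(f_J^2+1-W_J^2)\mathbf 1_E\big]+\sqrt{2/p}.\tag{11}$$
By Appendix A,
$$\Pr(M\le x_-)\le\{1-2\bar\Phi(x_-)\}^{p-1}\le\exp(-e^{q/s^2}/4)=o(q^{-2}).$$
The full-search loss is always at least $\Lambda$. It is at least $W_1^2$ if $J=1$, and at least $t^2+W_J^2\ge M^2/2$ otherwise. Hence
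$$R:=\mathcal R(h_F;f)\ge\max\{\Lambda,\,1-o(1)\}.$$

*Case 1: $t\ge q+(1+\zeta)s$.* Equation (11) gives $\Delta\le(t^2+1)e^{-(t-x)^2/2}+o(1)$. The first term decreases in $t$ on this range and is $O((\log p)^{1-(1+\zeta)^2})$ at its endpoint. Thus $\Delta\le o(R)$.

In the remaining cases $t<q+(1+\zeta)s$, so $t^2+1\le(1+o(1))q^2$.

*Case 2: $\Lambda\ge q^2/\sqrt s$.* If $M>x_-$ and $|f_J|\le q/4$, the integrand in Equation (11) is nonpositive. At most $1+16\Lambda/q^2$ coordinates have $|f_j|>q/4$. Each has $|Z_j|\in(x_-,x]$ with probability $O(1/s)$. Hence $\Delta\le O\{(q^2+\Lambda)/s\}+o(1)=o(R)$.

*Case 3: $\Lambda<q^2/\sqrt s$.* Now $\max_{j\ne1}|f_j|=o(q)$. We claim that $\Pr(M>x)=o(1)$. Coordinates with $|f_j|\le k/(2s)$ contribute at most $e^{-kq/(2s)}$ in total. There are $O(q^4)$ other coordinates $j\neq1$, and each contributes at most $2\bar\Phi(q/2)$. This proves the claim.

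Let $P_-=\Pr(|Z_1|\le x_-)$ and $P_+=\Pr(|Z_1|\le x)$. The event $\{|Z_1|\le x_-<M\le x\}$ has probability $(1-o(1))P_-$. On it, $J\ne1$ and $W_J^2-f_J^2\ge(1-o(1))q^2$. Therefore
$$R\ge(1-o(1))(t^2+q^2)P_-,\qquad\Delta\le(t^2+1)(P_+-P_-)-(1-o(1))q^2P_-+o(1).$$
We have $P_+\le\bar\Phi(t-x)$. Since $t-x_-\le(1+\zeta)s+1=o(q)$, we also have $P_-=(1-o(1))\bar\Phi(t-x_-)$. Equation (7) then gives $P_+/P_-\le e^{(1+\zeta)k+o(1)}\le\kappa$. Moreover,
$$(\kappa-1)t^2-q^2=(\kappa/2-1)(t^2+q^2)+(\kappa/2)(t^2-q^2),$$
and the last term is at most $o(q^2)$. It follows that $\Delta\le(\kappa/2-1+o(1))R$. Since $0<\kappa/2-1<\epsilon$, the selector is $\epsilon$-safe for large $p$. □

## C PROOF OF ONE-SEARCH DOMINANCE

In this section, constants depend only on $\lambda\le1$. Let the atoms be $\phi_1,\dots,\phi_K$, with Gram matrix $\Sigma$ and $\Omega=\Sigma^{-1}$. Put $z_i=\langle Z,\phi_i\rangle$, so $z\sim N(\mu,\Sigma)$ with $\mu_i=\langle f,\phi_i\rangle$. Write $\bar\mu=\|\mu\|_\infty$ and $L=\bar\mu+\sqrt{\log K}$. Each $z_i$ has conditional variance at least $\lambda$ given any other coordinates.

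### C.1 Location of the tie mass

For an unordered pair $\{i,j\}$ in different groups and signs $s_i,s_j$, consider the facet
$$\{y\in\mathbb R^K:\ s_iy_i=s_jy_j=b>0,\ \ |y_l|<b\text{ for }l\ne i,j\}.$$
Let $\nu$ be the measure on these facets whose density with respect to $db\prod_{l\ne i,j}dy_l$ is the density of $z$ at $y$. Let $N$ be its total mass. On each facet, put $g=\Omega(y-\mu)$ and $\bar g=\max(|g_i|,|g_j|)$.

**Lemma C.1 (Typical ties)** We have $0<N<\infty$. There are $c,c_1,C_1>0$ such that
$$\nu\{\max(b,\bar g)>t\}\le\tfrac14e^{-ct^2}N\quad(t\ge C_1L),\qquad\nu\{b\le c_1L\}\le\tfrac14e^{-cL^2}N.$$

*Proof.* Let $\nu_i$ be the restriction of $\nu$ to facets whose pair contains $i$. On these facets, $y_{-i}$ determines $y_i$ up to sign. The conditional density of $z_i$ there is at most $(2\pi\lambda)^{-1/2}e^{-\lambda g_i^2/2}$. Hence, for measurable $D$,
$$\nu_i\{y_{-i}\in D\}\le\lambda^{-1/2}\Pr(z_{-i}\in D),\qquad\nu_i\{|g_i|>t\}\le\lambda^{-1/2}e^{-\lambda t^2/2}.\tag{12}$$
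In particular, $N<\infty$.

*Total mass.* Let $G$ be a group with the largest probability of winning full search, and let $Q(t)=\Pr(\max_{i\in G}|z_i|\le t)$. In $Z$-space, the Gaussian surface area of a facet is its $\nu$-mass times $\|s_i\phi_i-s_j\phi_j\|\le2$.

If $G$ wins with probability at least $1/3$, apply isoperimetry to its winning region. Otherwise, apply it to a union of winning regions with probability in $[1/3,2/3]$. In both cases $N\ge c\Pr(G\text{ loses})$. Conditioning on the coordinates in $G$ and considering one outside coordinate gives
$$N\ge c\,Q(t)\bar\Phi(t/\sqrt\lambda)\ge c'\,Q(t)e^{-t^2/\lambda},\qquad t\ge0.\tag{13}$$
A union bound gives $Q(3L)\ge1/2$. Since $L\ge\sqrt{\log2}$, it follows that $N\ge e^{-CL^2}$.

*Upper tails.* For $t\ge\bar\mu$, Equation (12) gives
$$\nu\{\max(b,\bar g)>t\}\le\lambda^{-1/2}\big\{2K^2e^{-(t-\bar\mu)^2/2}+Ke^{-\lambda t^2/2}\big\}.$$
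Since $K\le e^{L^2}$, the first assertion follows for large $C_1$.

*Low ties under a strong signal.* Suppose $\bar\mu\ge C_2\sqrt{\log K}$, and put $t_0=\lambda\bar\mu/12$. Define $x\ge\bar\mu-t_0$ by
$$\bar\Phi(x)=\min\{Q(t_0),\bar\Phi(\bar\mu-t_0)\}.$$
Every tied pair contains an index outside $G$. It also contains an index other than a fixed maximizer of $|\mu_i|$. Applying Equation (12) in these two ways gives $\nu\{b\le t_0\}\le K\lambda^{-1/2}\bar\Phi(x)$.

The function $\max_{i\in G}|z_i|$ is 1-Lipschitz in $Z$, so isoperimetry gives $Q(2t_0)\ge\bar\Phi(x-t_0)$. Equations (7) and (13) now imply
$$N\ge c\,\bar\Phi(x)\exp\{xt_0-t_0^2/2-4t_0^2/\lambda\}\ge c\,\bar\Phi(x)e^{\lambda\bar\mu^2/24}.$$
For large $C_2$, this proves the second assertion in this case.

*Low ties under a weak signal.* Suppose $\bar\mu<C_2\sqrt{\log K}$. Then $L^2\le C\log K$. It suffices to show that $\nu\{b\le c_3\sqrt{\log K}\}\le K^{-C_3}$ for a prescribed $C_3$ and some $c_3>0$. Equation (12) and successive conditioning give
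$$\nu\{b\le t\}\le K\lambda^{-1/2}\{1-2\bar\Phi(t/\sqrt\lambda)\}^{K-1}.$$
For $t\le\sqrt{\lambda\log K}$, this is at most $\exp(-K^{1/2-o(1)})$, which handles all large $K$. For each of the finitely many remaining $K\ge2$, the bound tends to zero with $t$. A small $c_3$ therefore works for all $K$. □

### C.2 Cancellation across ties

*Proof of Theorem 2.3.* Put $k=\max\{1,\lfloor\tau p\rfloor\}$ and $\eta=k/p\in[\tau/2,1/2]$. When the rule restricts the search,
$$\pi_1=1-\eta,\qquad\sum_{r\ge3}\pi_r=\frac{k(k-1)}{p(p-1)}\le\eta\tau.$$
Since $\Sigma\succeq\lambda I$, the variance of the leading atom's coefficient gives $V\ge\lambda\eta(1-\eta)b_1^2$. Atom $i$ has loss $\|f\|^2+z_i^2-2z_i\mu_i$, so $\ell_r-\ell_2\le4b_2\bar\mu$ for $r\ge3$. The integrand in Equation (2) is thus at most
$$\eta\,\{\ell_2-\ell_1+4\tau b_2\bar\mu-\lambda b_2^2/4\}.\tag{14}$$
It is zero when the rule uses full search.

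Up to a null set, each point where the search is restricted is uniquely of the form $y+us_ie_i$ or $y+us_je_j$. Here $y$ lies on a facet, $b_2=b$, and $0<u\le\tau/(1+b)$. The Jacobian is one. At the first point,
$$\ell_2-\ell_1\le2b(s_i\mu_i-s_j\mu_j)+2u\bar\mu,$$
and the density relative to that at $y$ is $r_i=\exp(-us_ig_i-u^2\Omega_{ii}/2)$. At the second point, exchange $i$ and $j$.

Let $\Gamma=(\bar g+1/\lambda)/(1+b)$. Then $|\log r_i|,|\log r_j|\le\tau\Gamma$, so $|r_i-r_j|\le2\tau e^{2\Gamma}$. The braces in Equation (14), weighted by $r_i,r_j$ and summed over the two points, are at most
$$2b(s_i\mu_i-s_j\mu_j)(r_i-r_j)+\Big(2u\bar\mu+4\tau b\bar\mu-\frac{\lambda b^2}4\Big)(r_i+r_j)\le16\tau\bar\mu(1+b)e^{2\Gamma}-\frac{\lambda b^2}2e^{-\Gamma}.$$
Integrating over $u$ and $y$ gives
$$\Delta(f)\le\eta\tau\int\Big\{16\tau\bar\mu\,e^{2\Gamma}-\frac{\lambda b^2}{2(1+b)}e^{-\Gamma}\Big\}\,d\nu.\tag{15}$$

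By Lemma C.1, the set $\{b>c_1L,\ \bar g\le C_1L\}$ has mass at least $N/2$. On it, $\Gamma\le C$ and $b^2/(1+b)\ge cL$. The subtracted term in Equation (15) therefore integrates to at least $cLN$.

We also have $\int e^{2\Gamma}d\nu\le CN$. The preceding set contributes at most $CN$. The set $\{b\le c_1L,\ \bar g\le C_1L\}$ contributes at most $e^{2C_1L+2/\lambda-cL^2}N\le CN$. On $\{\bar g>C_1L\}$, integrate $e^{2\bar g+2/\lambda}$ against the tail bound in the lemma.

Since $\bar\mu\le L$, we obtain $\Delta(f)\le\eta\tau(C\tau-c)LN$. For a sufficiently small fixed $\tau$, this gives $\Delta(f)\le-c'LN<0$.

If each group has one atom, $h_F$ has divergence one almost everywhere. Its normal jump on a facet is $b\|s_i\phi_i-s_j\phi_j\|$. Stein's identity with jumps and Lemma C.1 give
$$\mathrm{df}(f)-1=\int b\,\|s_i\phi_i-s_j\phi_j\|^2\,d\nu\le4\int b\,d\nu\le CLN.$$
This proves Equation (6). □

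## D RECURSIVE PROOF AND EXAMPLE

### D.1 Dominance over a recursive tree

*Proof of Theorem 3.1.* Constants may depend on the design and split rules, but not on $f$, $B$, or $\tau$. All split decisions are invariant under $Z\mapsto tZ$ for $t\ne0$. Scale the two ties $y_1,y_2$ and their normals $n_1,n_2$ to unit length. A tie determines its normal up to sign, so $y_1\ne\pm y_2$.

Choose $r\in(0,1/4)$ so small that the double cones over the balls of radius $2r$ about $y_1$ and $y_2$ meet only at the origin. Require also that on each ball the two tied candidates remain the top two with unchanged signs, their completed partitions are constant, and $\|H_\phi-H_\psi\|\ge c$. For $k=1,2$ and $0<\tau\le r$, define
$$\begin{aligned}
S_k&=\{ty:\ |t|\ge1,\ y\perp n_k,\ \|y\|=1,\ \|y-y_k\|\le r\},\\
A_k&=\{y+un_k:\ y\in S_k,\ |u|\le\delta(y)\},\qquad\delta(y)=\tau e^{-\|y\|^2/2}.
\end{aligned}$$
Let $A=A_1\cup A_2$.

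On $A_k$, the fits $H_\phi,H_\psi$ are fixed orthogonal projections, and changing the sign of $u$ exchanges the winner and runner-up. A restricted root uses the runner-up with probability $1/p$. Put $D(z)=\|H_\psi(z)-f\|^2-\|H_\phi(z)-f\|^2$. By the ambiguity identity, the conditional risk gap is at most
$$p^{-1}\big\{\pm D(z)-\tfrac14\|H_\phi(z)-H_\psi(z)\|^2\big\},$$
where the sign is positive when $\phi$ wins.

The density of $Z$ at $y+un_k$ is
$$a_f\,e^{\langle y,f\rangle-\|y\|^2/2}\,\omega(u),\qquad\omega(u)=e^{u\langle n_k,f\rangle-u^2/2},$$
with $a_f>0$. For $|u|\le1$ and $\|y\|\ge1$, the derivative of $D(y+un_k)\omega(u)$ in $u$ has magnitude at most $C\|y\|^2e^{3\|f\|}$. Pairing $u$ with $-u$ bounds the signed integral by $C\delta^2\|y\|^2e^{3\|f\|}$. Also $\int_{-\delta}^\delta\omega(u)\,du\ge\delta$. Consequently,
$$\frac p{a_f}\big\{\mathcal R(\bar H_B;f)-\mathcal R(H_F;f)\big\}\le C\tau^2e^{3\|f\|}I_3-c\tau I_2,\tag{16}$$
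where
$$I_l=\sum_{k=1}^2\int_{S_k}\|y\|^2e^{\langle y,f\rangle-l\|y\|^2/2}\,dy.$$
Splitting $I_3$ at $\|y\|^2=6\|f\|$ gives
$$e^{3\|f\|}I_3\le I_2+C\exp\{3\|f\|+\sqrt6\,\|f\|^{3/2}\}.$$

No unit vector $v$ is parallel to both normals, and each $S_k$ is symmetric. Hence some relatively open set of unit directions in $S_1\cup S_2$ has positive inner product with $v$. By compactness, there is $c_0>0$ such that, for every $v$, a set of such directions of measure at least $c_0$ has inner product at least $c_0$.

Take $v$ in the direction of $f$ and integrate over radii in $[1+c_0\|f\|/2,\ 2+c_0\|f\|/2]$. This gives $I_2\ge c\,e^{c_0^2\|f\|^2/4}$. Therefore $e^{3\|f\|}I_3\le CI_2$ for every $f$, and a sufficiently small $\tau$ makes Equation (16) strictly negative. □

### D.2 Factorial designs

Use all rows of $\{-1,1\}^p$, with columns $x_1,\dots,x_p$, and grow trees to depth $d$, where $2\le d<p$. With products taken rowwise, let
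$$y_\pm=x_1\pm x_2+x_1\sum_{l=3}^{d+1}l\,x_l .$$
At the root, $x_1$ and $x_2$ tie and every other feature has score zero. After a root split on $x_1$, every branch splits on $x_{d+1},\dots,x_3$ in that order. After a root split on $x_2$, every branch splits on $x_1$ and then, if $d\ge3$, on $x_{d+1},\dots,x_4$.

All these later choices are strict, so both partitions are constant near $y_\pm$. The second fit has a nonzero component along $x_2$ and the first does not. Thus $y_+$ and $y_-$ are effective root ties, with nonparallel normals proportional to $x_1-x_2$ and $x_1+x_2$. □
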